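# Exact bootstrap confidence intervals for Poisson intensity under wandering quarter sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider confidence intervals for the intensity of a homogeneous Poisson process sampled by the wandering quarter method. For a chain crossing a region of length $w$, Hall, Melville and Welsh proposed bootstrap intervals with coverage error $O(w^{-1})$. We give a bootstrap method with no coverage error. It uses any number $B$ of resamples, all drawn at the maximum likelihood estimate, and is exact at every level that is a multiple of $1/(B+1)$. This holds for every length and cone angle, with edge effects, and for general adaptive searches. For a single chain with fixed cone semi-angle $\theta<\pi/2$ and no side boundaries, the probability that a one-sided interval of fixed level excludes a given false value is within $O(w^{-1}+B^{-1})$ of the Neyman–Pearson bound, uniformly in the true intensity. No valid method improves the order $w^{-1}$. We also show that the earlier simple and bias-adjusted estimators, and the intervals based on them, are inconsistent when $\pi/4<\theta<\pi/2$.

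*Keywords:* confidence distribution; coverage accuracy; edge effect; intensity estimation; parametric bootstrap; Poisson process; power envelope; wandering quarter sampling

## 1. Introduction

In a forest survey it is often cheaper to measure from one tree to the next than to travel to a new random location. The wandering quarter method of Catana (1963) exploits this by following a chain of objects, each being the nearest to its predecessor within a forward-pointing cone. The price is paid at the stage of inference. The chain ends when it meets a boundary, and so the sample size is random and depends on the measurements.

Hall, Melville and Welsh (2001), henceforth HMW, developed theory for this problem when the objects form a Poisson process of intensity $\lambda$ and the boundary lies at distance $w$. They corrected the leading term in the bias of a simple estimator, and introduced a parametric bootstrap based on a fourth-root transformation. Their Theorem 4.2 gives coverage error $O(w^{-1})$ as $w\to\infty$. It assumes infinitely many resamples, no side boundaries and independent steps. They doubted that exact intervals could be constructed for finite $w$.

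In this paper we remove the coverage error altogether. The resamples are ordinary parametric bootstrap samples, but each is converted into a value of $\lambda$ by solving an equation in its own likelihood. The rank of the true intensity among these values is then exactly uniform, whatever the region, cone angle or stopping rule. Exact coverage could also be had by discarding data, so we go on to compare the intervals with the best possible ones. We give a bound valid for general designs, and the optimal rate in the single-chain setting of HMW.

Several lines of earlier work are relevant. Valid confidence *sets* for a scalar parameter can always be obtained by inverting Monte Carlo tests; see Barnard (1963), Bølviken and Skovlund (1996) and Glazer and Stark (2024). That approach evaluates the simulated statistic at each candidate parameter value, and needs a monotonicity or unimodality property to produce an interval. The exactness results of Lillegård and Engen (1999) and Orso *et al.* (2024) likewise rest on the way a simulated estimator varies with the parameter when the random seed is fixed. For a chain that variation is neither continuous nor monotone. Reweighting a single set of simulations is another familiar device (for example, Efron 2012). Harrison (2012) showed how to make it conservative, provided the simulation distribution is not chosen from the observed value of the statistic. Our method simulates only at the observed estimate, always gives an interval, and attains the nominal level exactly.

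The idea closest to ours is that estimators such as the maximum likelihood estimator remain stochastically ordered in the parameter under optional stopping (Bather 1988; Khan 1991). The ordering defines a confidence distribution, in the sense of Schweder and Hjort (2016). Our contribution is a way of drawing exactly from this distribution, using one bootstrap sample per draw. Power losses of the order of the reciprocal of sample size are classical in smooth models with fixed sample size (Efron 1975; Bickel *et al.* 1981; for Poisson processes, Fazli 2007). We establish that order for a stopped chain whose steps may be dependent, without Edgeworth expansions.

To define the scheme, put $P_0$ at the origin and sample in the direction of the $x$-axis. Let $\mathcal C$ be the set of non-zero vectors making an angle of at most $\theta\le\pi/2$ with that direction. Take $P_i$ to be the object in $P_{i-1}+\mathcal C$ nearest to $P_{i-1}$, and write $X_i$ and $\Theta_i$ for the length and angle of this step. There are two natural ways of stopping at the line $x=w$.

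- **Rule (a).** Search only in $\{x\le w\}$, and stop when the current cone contains no object there.
- **Rule (b).** Search the whole cone, and stop on finding an object with $x>w$. This last step is recorded.

HMW describe the first rule and analyse the second. Our results apply to both.

Section 2 describes the method, and Section 3 extends it to edge effects and other designs. Theoretical properties are stated in Section 4 and proved in the Appendix. The Poisson assumption is in force throughout.

## 2. Methodology

### 2.1. Estimators

Let $N$ be the number of objects found and $A$ the area searched, ground covered more than once being counted only once. Under rule (a), $A$ includes the final, empty part of the cone. If $P_t$ denotes the distribution of the survey record when the intensity is $t$, then

$$\frac{dP_t}{dP_s}=(t/s)^N e^{-(t-s)A},\qquad s,t>0. \tag{2.1}$$

This is the usual likelihood for a stopping set (Zuyev 1999); a derivation is given in Section A.1. The maximum likelihood estimator is $\hat\lambda=N/A$.

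The simple and adjusted estimators of HMW are instead

$$\hat\lambda_{\rm simp}=\frac{N_0}{\theta\sum_{i\le N_0}X_i^2},\qquad \hat\lambda_{\rm adj}=\frac{N_0-\frac32}{\theta\sum_{i\le N_0}X_i^2},$$

where $N_0$ is the number of steps ending in $\{x\le w\}$.

### 2.2. The fourth-root method

Let $\tilde\lambda$ be either $\hat\lambda_{\rm simp}$ or $\hat\lambda_{\rm adj}$. Let $\tilde\lambda_0$ be its value for a simulated chain with unit intensity and boundary at distance $\tilde\lambda^{1/2}w$. Write $\hat a(\alpha)$ and $\hat b(\alpha)$ for the conditional $\alpha$-quantiles of $\tilde\lambda^{1/4}(\tilde\lambda_0^{1/4}-1)$ and $\tilde\lambda^{1/4}(\tilde\lambda_0-1)$, respectively. The coverage assertion of HMW is that

$$P\{\tilde\lambda^{1/4}-\lambda^{1/4}\le\hat a(\alpha)\}\quad\text{and}\quad P\{\tilde\lambda\lambda^{-3/4}-\lambda^{1/4}\le\hat b(\alpha)\} \tag{2.2}$$

both equal $\alpha+O(w^{-1})$. Their argument takes the variables $\lambda\theta X_i^2$ to be independent and exponential.

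### 2.3. Exact bootstrap confidence intervals

We propose the following procedure. Let $U_0,U_1,\dots,U_B$ be uniform on $(0,1)$ and $\zeta_1,\dots,\zeta_B$ exponential with unit mean, all independent of one another and of everything else. For $b=1,\dots,B$, carry out three steps.

1. Simulate the survey at intensity $\hat\lambda$, obtaining $N_b$, $A_b$ and $\hat\lambda_b=N_b/A_b$.

2. Call the resample *high* if $\hat\lambda_b>\hat\lambda$, or if $\hat\lambda_b=\hat\lambda$ and $U_b>U_0$. Otherwise call it *low*.

3. Let $\Lambda_b$ be the solution $t$ of
$$h_b(t)\equiv(t-\hat\lambda)A_b-N_b\log(t/\hat\lambda)=\zeta_b \tag{2.3}$$
that lies below $\hat\lambda$ if the resample is high, and above $\hat\lambda$ if it is low.

If $\hat\lambda=0$, every resample is empty and $A_b=A$. We then put $\Lambda_b=0$ for a high resample and $\Lambda_b=\zeta_b/A$ for a low one.

Thus we start at $\hat\lambda$ and move away from the resample's own estimate, until its log-likelihood has fallen by an exponential amount. The solution exists and is unique, as shown in Section A.2. Our confidence limits are the order statistics $\Lambda_{(1)}\le\dots\le\Lambda_{(B)}$.

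## 3. Edge effects and other designs

Side boundaries need no separate correction. We take $A$ to be the area searched within the actual region, and simulate in that region. To cover this and other variants at once, we make the following definition.

A *design* proceeds in stages. At each stage a measurable rule, depending on the record so far, either stops or selects a Borel set $D$ of unsearched ground and a Borel function $g:D\to[0,\infty)$. We require that $|\{g\le r\}|<\infty$ and $|\{g=r\}|=0$ for each $r$, where $|\cdot|$ denotes area. If $D$ contains objects, the object $P$ with least $g$ is recorded and $\{g\le g(P)\}$ becomes searched ground. Otherwise all of $D$ becomes searched ground. We assume that at every positive intensity, with probability one, the design stops after finitely many stages with $0<A<\infty$.

For a chain, $g$ is distance from the current apex and $D$ is the unsearched part of the cone within the region. The definition also covers quadrats, T-square sampling, and several chains that may run into one another. In each case $N$ counts distinct objects.

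Starting points chosen at random, independently of the objects, are held fixed when resampling. Coverage is then exact conditionally on them, and hence also unconditionally.

## 4. Theoretical properties

We begin with coverage. Probabilities refer jointly to the survey and the simulation. For $t>0$ define

$$p(t)=P_t(\hat\lambda'>\hat\lambda)+(1-U_0)P_t(\hat\lambda'=\hat\lambda),$$

where $\hat\lambda'$ comes from a new survey at intensity $t$, and $\hat\lambda$ is held at its observed value. Put $\Lambda(u)=\inf\{t>0:p(t)\ge u\}$.

**Theorem 4.1.** *For every design, $\Lambda_1,\dots,\Lambda_B$ are independent conditional on the data and $U_0$, and*

$$P(\Lambda_b\le t\mid \text{data},U_0)=p(t),\qquad t>0. \tag{4.1}$$

*For every true intensity $\lambda>0$, all integers $1\le k\le B$ and all $u\in(0,1)$,*

$$P_\lambda(\lambda<\Lambda_{(k)})=P_\lambda(\lambda\le\Lambda_{(k)})=\frac{k}{B+1},\qquad P_\lambda\{\lambda<\Lambda(u)\}=u. \tag{4.2}$$

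By (4.1), $\Lambda(u)$ is the $u$-quantile of the bootstrap distribution. The last identity in (4.2) is therefore the direct counterpart of (2.2), with $O(w^{-1})$ replaced by zero.

The first identity shows that, for $j<k$, the interval $[\Lambda_{(j)},\Lambda_{(k)}]$ has coverage $(k-j)/(B+1)$. For example, the range of 39 replicates is an exact 95% interval. When $B$ is odd, the middle replicate is an exactly median-unbiased estimator.

Next we address efficiency. Fix $\alpha\in(0,1)$ and a value $\lambda$. Let $\pi^*(\mu)$ be the greatest power, at intensity $\mu$, of a possibly randomized level-$\alpha$ test of the value $\lambda$ based on the record. A lower limit $\underline\Lambda$ is *valid at $\lambda$* if $P_\lambda(\underline\Lambda>\lambda)\le\alpha$, and an upper limit $\overline\Lambda$ is valid at $\lambda$ if $P_\lambda(\overline\Lambda<\lambda)\le\alpha$. When the true intensity is $\mu$, no valid limit can exclude $\lambda$ with probability greater than $\pi^*(\mu)$. Define the *shortfalls*

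$$R(\underline\Lambda)=\sup_{\mu>\lambda}\{\pi^*(\mu)-P_\mu(\underline\Lambda>\lambda)\},\qquad R(\overline\Lambda)=\sup_{0<\mu<\lambda}\{\pi^*(\mu)-P_\mu(\overline\Lambda<\lambda)\}.$$

Suppose $k=\alpha(B+1)$ is an integer. Let $R_B$ be the larger of the shortfalls of the lower limit $\Lambda_{(k)}$ and the upper limit $\Lambda_{(B+1-k)}$.

**Theorem 4.2.** *There is a constant $C$, depending only on $\alpha$, such that for every design and every $\lambda$ with $E_\lambda N^2<\infty$,*

$$R_B\le C\left\{\frac{1+(\operatorname{var}_\lambda N)^{1/2}}{E_\lambda N}+B^{-1/2}\right\}. \tag{4.3}$$

The limits are thus asymptotically optimal, in regions of any shape, whenever $B$ and $E_\lambda N$ diverge and the coefficient of variation of $N$ tends to zero. In the setting of HMW we obtain a faster rate, and show that it is the best possible.

**Theorem 4.3.** *Consider a single chain with $\theta\in(0,\pi/2)$ and no side boundaries, stopped by rule (a) or rule (b). Put $v=\lambda^{1/2}w$. There are positive constants $c$, $C$ and $v_0$, depending only on $\alpha$ and $\theta$, such that*

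$$R_B\le C(v^{-1}+B^{-1}). \tag{4.4}$$

*If $v\ge v_0$, then every lower or upper limit that is valid at $\lambda$, randomized or not, has shortfall*

$$R\ge c\,v^{-1}. \tag{4.5}$$

The expected number of steps is of order $v$. Hence the optimal order is attained once the number of resamples is comparable to the number of steps.

Finally we return to the fourth-root method. Successive search sectors are disjoint when $\theta\le\pi/4$, and then the independence model of HMW is correct. For wider cones the sectors can overlap, as is well known in work on Poisson navigation (Ghosh *et al.* 2025). This has the following statistical consequence.

**Proposition 4.4.** *In the setting of Theorem 4.3, let $\pi/4<\theta<\pi/2$, and let $w\to\infty$ with $\lambda$ fixed. Then $\hat\lambda_{\rm simp}$ and $\hat\lambda_{\rm adj}$ converge in probability to $r\lambda$, where $r=r(\theta)\in(0,1)$. Both probabilities at (2.2) converge to $1$ for each $\alpha\in(0,1)$, whether the resamples come from the planar process or from the independence model.*

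For the planar process, therefore, the range $0<\theta<\pi/2$ in HMW's theorems must be reduced to $0<\theta\le\pi/4$. The proposition agrees with the downward drift of the estimates at wide angles in their Table 1. Theorems 4.1–4.3 need no such reduction.

## Appendix: Proofs

### A.1. Notes on the likelihood

Suppose that, given the record so far, the objects in unsearched ground form a Poisson process of intensity $t$. By the Mecke equation (Last and Penrose 2017, Theorem 4.1), the next stage finds an object in $dy\subset D$ with probability

$$t\exp[-t|\{g\le g(y)\}|]\,dy.$$

It finds nothing with probability $e^{-t|D|}$. Given either outcome, the objects in the ground that remains unsearched again form a Poisson process of intensity $t$. Multiplying over stages, we see that the record has density $t^Ne^{-tA}$ with respect to a measure not depending on $t$. This proves (2.1).

Now take $t=1$. Given the past, the area searched in a stage is distributed as $\min(\zeta,|D|)$, where $\zeta$ is standard exponential, and an object is found when $\zeta\le|D|$. The stage therefore adds $I(\zeta\le|D|)-\min(\zeta,|D|)$ to $Q\equiv N-A$. By direct integration, this increment has conditional mean zero and conditional variance $1-e^{-|D|}$, which is the conditional probability of finding an object. Orthogonality of martingale increments and Fatou's lemma give

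$$E_1Q^2\le E_1N. \tag{A.1}$$

### A.2. Derivation of (4.1) and (4.2)

Condition on the data and $U_0$. Independence of the $\Lambda_b$ is clear. Suppose first that $\hat\lambda>0$, and note that $h_b(\hat\lambda)=0$ and $h_b'(t)=A_b(1-\hat\lambda_b/t)$.

For a high resample we have $\hat\lambda_b\ge\hat\lambda$ and $N_b\ge1$, so $h_b$ decreases strictly from $\infty$ to $0$ on $(0,\hat\lambda]$. For a low resample, $h_b$ increases strictly from $0$ to $\infty$ on $[\hat\lambda,\infty)$. Hence $\Lambda_b$ is well defined. By (2.1), $e^{-h_b(t)}$ is the likelihood ratio $dP_t/dP_{\hat\lambda}$ evaluated at the resample.

If $t\le\hat\lambda$, then $\Lambda_b\le t$ exactly when the resample is high and $\zeta_b\ge h_b(t)$. Since $h_b(t)\ge0$ for high resamples, this event has probability

$$E_{\hat\lambda}\{I(\text{high})e^{-h_b(t)}\}=P_t(\text{high})=p(t).$$

If $t>\hat\lambda$, then $\Lambda_b>t$ exactly when the resample is low and $\zeta_b>h_b(t)$. Since $h_b(t)\ge0$ for low resamples, this event has probability

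$$E_{\hat\lambda}\{I(\text{low})e^{-h_b(t)}\}=P_t(\text{low})=1-p(t).$$

Now suppose $\hat\lambda=0$. The design has only one record in which nothing is found, namely the observed one. Thus $1-p(t)=U_0e^{-tA}$, and this is also the probability that $\Lambda_b>t$. We have proved (4.1). In all cases $\Lambda_b$ has no atom in $(0,\infty)$, because $\zeta_b$ has a density.

Under $P_\lambda$, the variable $1-p(\lambda)$ is the randomized probability integral transform of $\hat\lambda$, and so is uniform on $(0,1)$. Given $p(\lambda)$, the number of $\Lambda_b$ not exceeding $\lambda$ is binomial. That number therefore equals $j$ with probability

$$\int_0^1\binom Bj p^j(1-p)^{B-j}\,dp=\frac1{B+1},\qquad 0\le j\le B.$$

Summing over $j<k$ gives the first part of (4.2). The second part holds because $\lambda<\Lambda(u)$ if and only if $p(\lambda)<u$.

### A.3. Derivation of (4.3)

From now on we rescale the plane so that $\lambda=1$, and write $P=P_1$ and $E=E_1$. Constants in this section depend only on $\alpha$. Put

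$$n=EN,\qquad q=P(|N-n|>n/2),\qquad \mathcal I=[\alpha/2,(1+\alpha)/2].$$

Fix $\mu=1+d$, where $d>-1$ and $d\ne0$. The likelihood ratio $dP_\mu/dP$ is

$$L=\exp\{dQ-\psi(d)N\},\qquad \psi(d)=d-\log(1+d).$$

We shall use the inequalities $\psi(d)\ge d^2/\{2(1+|d|)\}$, valid for all $d>-1$, and $\psi(d)\le d^2$, valid for $|d|\le\frac12$.

Let $\phi_u=I\{p(1)<u\}$ if $d>0$, and $\phi_u=I\{1-p(1)<u\}$ if $d<0$. Then $E\phi_u=u$. Write $\pi(u)=E(\phi_uL)$ and $\pi^*=\pi^*(\mu)$.

Let $W$ be the $k$th smallest of $B$ independent uniform variables. A binomial$(B,p)$ variable is less than $k$ with probability $P(W>p)$. So by (4.1), the relevant confidence limit excludes the value 1 with $P_\mu$-probability $E\pi(W)$. This is the usual representation of the power of a Monte Carlo test (Jöckel 1986). Note that

$$EW=\alpha,\qquad \operatorname{var}W\le B^{-1},\qquad P(W\notin\mathcal I)\le CB^{-1}. \tag{A.2}$$

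The statistic $Q/N=1-1/\hat\lambda$, interpreted as $-\infty$ when $N=0$, is strictly increasing in $\hat\lambda$. Let $\epsilon_u$ be its left-continuous quantile of level $1-u$ if $d>0$, and of level $u$ if $d<0$. From the definition of $p(1)$, with probability one,

$$\phi_u=1\ \text{ if }d(Q-\epsilon_uN)>0,\qquad \phi_u=0\ \text{ if }d(Q-\epsilon_uN)<0, \tag{A.3}$$

whenever $\epsilon_u$ is finite.

Put $\alpha_0=\frac12\min(\alpha,1-\alpha)$ and $K=(12/\alpha_0)^{1/2}$, and assume that

$$q\le\alpha_0/3,\qquad n^{1/2}\ge16(K+1). \tag{A.4}$$

By (A.1), $P(|Q/N|\ge Kn^{-1/2})\le q+4K^{-2}<\alpha_0$. Hence

$$|\epsilon_u|\le Kn^{-1/2}\le\tfrac1{16},\qquad u\in\mathcal I. \tag{A.5}$$

Define $\beta_u=d\epsilon_u-\psi(d)$ and $\kappa_u=e^{n\beta_u}$.

**Lemma A.1.** *Under (A.4), for all $u\in\mathcal I$ and all $d$,*

$$\pi^*-\pi(u)\le\kappa_u(\alpha-u)+\Delta_u, \tag{A.6}$$

$$\kappa_u\le C,\qquad|\kappa_u-\kappa_\alpha|\le Cn^{1/2}|\epsilon_u-\epsilon_\alpha|, \tag{A.7}$$

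*where, with $s=n|\beta_u|$,*

$$\Delta_u\le\frac{Cse^{-s/2}}n\,E\Big[|N-n|\,I\big\{|Q-\epsilon_uN|\le C(1+s)n^{-1/2}|N-n|\big\}\Big]+Cq^{1/2}. \tag{A.8}$$

*Proof.* Drop the subscript $u$. We start from the comparison underlying the Neyman–Pearson lemma, as do Bickel *et al.* (1981). Put

$$\Gamma=(L-\kappa)_+-\phi(L-\kappa)\ge0,\qquad\Delta=E\Gamma.$$

Every level-$\alpha$ test has power at most $\kappa\alpha+E(L-\kappa)_+$, whereas $\pi(u)=\kappa u+E(L-\kappa)_+-\Delta$. This gives (A.6).

With $t=n^{1/2}|d|$ we have $n\psi(d)\ge\frac14\min(t^2,tn^{1/2})$. By (A.4), therefore, $(1+t)\exp\{Kt-n\psi(d)\}\le C$. Result (A.7) follows from this bound, (A.5) and the mean value theorem.

To prove (A.8), write $L=e^{Y+\beta N}$, where $Y=d(Q-\epsilon N)$. By (A.3), $\Gamma$ vanishes unless either $\kappa<L\le e^{\beta N}$ or $e^{\beta N}\le L<\kappa$. In both cases $|Y|\le|\beta||N-n|$. Since $\Gamma\le|L-\kappa|$,

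$$\Gamma\le|e^{\beta N}-e^{\beta n}|\,I\{|Q-\epsilon N|\le\rho|N-n|\},\qquad\rho=|\beta/d|. \tag{A.9}$$

If $|d|\ge\frac12$, then $\rho\le2|\beta|$. If $|d|<\frac12$, then $\rho\le|\epsilon|+|d|$, so that $\rho^2\le|\epsilon|\rho+|\beta|$ and $\rho\le|\epsilon|+|\beta|^{1/2}$. In either case $\rho\le C(1+s)n^{-1/2}$.

Suppose $\beta\le0$. The first factor in (A.9) is at most $se^{-s/2}|N-n|/n$ when $|N-n|\le n/2$, and is at most 1 otherwise. This gives (A.8).

Suppose $\beta>0$. Then $\psi(d)<|d\epsilon|$, which implies that $|d|\le4|\epsilon|\le\frac14$ and $s\le4K^2$. The first factor in (A.9) is now at most $Cse^{-s/2}|N-n|/n$ when $|N-n|\le n/2$, and at most $C$ when $N<n/2$. When $N>3n/2$ we use $\Gamma\le L+\kappa$. It remains only to show that $P_\mu(N>3n/2)\le Cq^{1/2}$.

Modify the design by stopping it as soon as it has found $\ell=\lfloor3n/2\rfloor+1$ objects. Let $N'\le\ell$ and $L'$ be the count and likelihood ratio of the modified design. By (2.1),

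$$EL'^2=E_{1+2d}\left[\left\{\frac{(1+d)^2}{1+2d}\right\}^{N'}\right]\le e^{2d^2\ell}\le C.$$

Since $\{N>3n/2\}=\{N'=\ell\}$, the Cauchy–Schwarz inequality completes the proof. $\square$

Put $\tau=(\operatorname{var}N)^{1/2}/n$, so that $q\le4\tau^2$. If (A.4) fails, then $\tau+n^{-1}$ is bounded below and (4.3) holds because $R_B\le1$. Otherwise (A.8) gives $\Delta_u\le C\tau$, and (A.6) and (A.7) give

$$\pi^*-E\pi(W)\le P(W\notin\mathcal I)+CE|W-\alpha|+C\tau,$$

uniformly in $d$. In view of (A.2), this proves (4.3).

### A.4. Properties of the chain

Assume the setting of Theorem 4.3, so that after rescaling the boundary is $x=v$. Constants may now depend on $\theta$ as well.

Consider the unstopped chain in the whole plane, and let

$$S_i=\{y\in P_{i-1}+\mathcal C:|y-P_{i-1}|<X_i\}.$$

Call $i\ge0$ a *renewal* if $P_i+\mathcal C$ does not meet $S_1\cup\dots\cup S_i$. The steps between successive renewals form a *cycle*. Let $\nu_j$ be the number of steps in cycle $j$, and $\xi_j$ the distance it advances in the sampling direction.

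We use the following result of Ghosh *et al.* (2025, Section 3, Lemma 2 and Proposition 4): *for $0<\theta<\pi/2$ the cycles are finite, independent and identically distributed, and $\nu_1$ and $\xi_1$ have exponentially decaying tails.* Their Lemma 2 gives an exponential moment for a linear combination of $\xi_1$ and the transverse displacement, with positive coefficients. The statement for $\xi_1$ follows by reflection symmetry and convexity.

The cones $P_i+\mathcal C$ are nested, so different cycles search disjoint ground. By Section A.1, the objects in the cone at a renewal, viewed from its apex, form a unit Poisson process in $\mathcal C$ that is independent of the earlier cycles.

**Lemma A.2.** *Under either stopping rule, as $v\to\infty$, we have $n\sim av$, where $a=E\nu_1/E\xi_1$, and $E(N-n)^4=O(n^2)$. Moreover, $n^{-1/2}(N-n)$ has a non-degenerate normal limit.*

*Proof.* Let $T$ be the least $j$ for which $\xi_1+\dots+\xi_j>v$. By elementary renewal theory, $T/v\to1/E\xi_1$ almost surely and $ET^2=O(v^2)$.

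Let $Z_j$ be the number of objects in the cone at the start of cycle $j$ that lie no more than $\xi_j$ ahead of its apex. If $M_l$ is the Poisson number of objects in $\mathcal C\cap\{x\le l\}$, then

$$EZ_1^4\le\sum_{l\ge1}(EM_l^8)^{1/2}P(\xi_1>l-1)^{1/2}<\infty.$$

Under either rule the survey follows the unstopped chain through cycles $1,\dots,T-1$. Every object it finds after that is counted by $Z_T$. Also $\nu_T\le Z_T$. Hence

$$N-av=\sum_{j\le T}(\nu_j-a\xi_j)+\Upsilon,\qquad|\Upsilon|\le Z_T+a\xi_T.$$

The event $\{T\ge j\}$ is independent of $(Z_j,\xi_j)$, and so

$$E(Z_T+a\xi_T)^4\le E\sum_{j\le T}(Z_j+a\xi_j)^4=ET\cdot E(Z_1+a\xi_1)^4=O(v). \tag{A.10}$$

The stopped sum has mean zero, by Wald's identity. Thus $n=av+O(v^{1/4})$.

For centred, independent and identically distributed $Y_j$ and a stopping time $T$, we have $E(\sum_{j\le T}Y_j)^4\le C\,EY_1^4\,ET^2$ (Gut 2009, Theorem 1.5.1). Together with (A.10), this gives the fourth-moment bound. The normal limit follows from Anscombe's theorem and (A.10).

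To see that the limit is non-degenerate, put $\gamma=\min(\theta,\pi/2-\theta)$. If a step $y$ has angle at most $\gamma$ in absolute value and $z\in\mathcal C$, then $y\cdot z\ge0$, and so $|y+z|>|y|$. Such a step, taken from a renewal, therefore completes a cycle. Call a cycle *simple* if it consists of one such step and $\xi_j\in[1,2]$. Simple cycles have probability $p_0>0$. Given that the first cycle is simple, $\nu_1=1$ and $\xi_1$ has a density. Hence $\operatorname{var}(\nu_1-a\xi_1)>0$. $\square$

**Lemma A.3.** *For large $v$ there are a $\sigma$-field $\mathcal G$ and an event $H\in\mathcal G$, with $P(H^c)=O(n^{-1})$, such that $NI(H)$ is $\mathcal G$-measurable and the following bounds hold. On $H$, every interval $J$ with $\mathcal G$-measurable endpoints satisfies*

$$P(Q\in J\mid\mathcal G)\le C(|J|+1)n^{-1/2}. \tag{A.11}$$

*For each $K'>0$ there are $c_1,C_1>0$ such that, on $H'=H\cap\{|E(Q\mid\mathcal G)|\le3n^{1/2}\}$, every such interval contained in $[-K'n^{1/2},K'n^{1/2}]$ satisfies*

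$$P(Q\in J\mid\mathcal G)\ge(c_1|J|-C_1)n^{-1/2}. \tag{A.12}$$

*Furthermore, $P(H')\ge\frac89-o(1)$.*

*Proof.* Put $M=\lfloor v/(4E\xi_1)\rfloor$. Let $\mathcal G$ be generated by the following:

- for each $j\le M$, the value of $\xi_j$ and whether cycle $j$ is simple;
- all the step vectors of the non-simple cycles among the first $M$;
- the objects in the cone at the end of cycle $M$, viewed from its apex.

Only the transverse displacements $y_j$ of the simple cycles with $j\le M$ are left unspecified. The first $M$ cycles and the subsequent configuration are independent, and a step from a renewal has density $e^{-\theta(x^2+y^2)}$ on $\mathcal C$. So, given $\mathcal G$, the $y_j$ are independent, with densities proportional to $e^{-\theta y^2}$ on $|y|\le\xi_j\tan\gamma$.

The corresponding sector areas $\theta(\xi_j^2+y_j^2)$ are at most $8\theta$. Their conditional variances are positive continuous functions of $\xi_j\in[1,2]$, and so are bounded away from zero.

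Let $H$ be the event that $\xi_1+\dots+\xi_M\le v/2$ and at least $p_0M/2$ of the first $M$ cycles are simple. Chebyshev's inequality gives $P(H^c)=O(v^{-1})$.

On $H$, the survey completes these $M$ cycles under either rule. The simple sectors have radius less than 3, and so do not reach the boundary if $v\ge6$. Changing one of the $y_j$ merely translates the rest of the survey parallel to the boundary. Since different cycles search disjoint ground, it follows that on $H$ both $N$ and

$$A-\sum_{j\le M,\ j\ \rm simple}\theta(\xi_j^2+y_j^2)$$

are determined by $\mathcal G$.

Apply the Berry–Esseen theorem for independent bounded summands. On $H$, the conditional distribution function of $Q$ is uniformly within $Cn^{-1/2}$ of a normal distribution function, with mean $E(Q\mid\mathcal G)$ and variance between two positive multiples of $n$. Upper and lower bounds on the normal density now give (A.11) and (A.12). The last assertion follows from (A.1) and the inequalities of Jensen and Markov. $\square$

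### A.5. Derivation of (4.4)

We may assume that $v$ is large, since $R_B\le1$. By Lemma A.2, $\operatorname{var}N=O(n)$ and $q=O(n^{-2})$. In particular, (A.4) holds.

Split the expectation in (A.8) according to whether $H$ occurs. By the Cauchy–Schwarz inequality and (A.11), it is at most

$$\{\operatorname{var}N\cdot P(H^c)\}^{1/2}+Cn^{-1/2}E\big[|N-n|\{1+(1+s)n^{-1/2}|N-n|\}\big]\le C(1+s).$$

As $s(1+s)e^{-s/2}$ is bounded,

$$\Delta_u\le Cn^{-1},\quad\text{uniformly in }u\in\mathcal I\text{ and }d. \tag{A.13}$$

Next we bound the variation of $\kappa_u$. The probability that $Q/N$ lies strictly between the quantiles $\epsilon_u$ and $\epsilon_\alpha$ is at most $|u-\alpha|$. The event $H'\cap\{|N-n|\le n/2\}$ has probability at least $\frac12$. On that event, apply (A.12), with $K'=2K$, to the open interval with endpoints $\epsilon_uN$ and $\epsilon_\alpha N$. We obtain

$$|u-\alpha|\ge\tfrac12\big(\tfrac12c_1n|\epsilon_u-\epsilon_\alpha|-C_1\big)n^{-1/2}.$$

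By (A.7), therefore,

$$|\kappa_u-\kappa_\alpha|\le C(|u-\alpha|+n^{-1/2}),\qquad u\in\mathcal I. \tag{A.14}$$

Since $EW=\alpha$, we have $|E\{(\alpha-W)I(W\in\mathcal I)\}|\le P(W\notin\mathcal I)$. Substitute $u=W$ in (A.6), and write $\kappa_W=\kappa_\alpha+(\kappa_W-\kappa_\alpha)$. Using (A.13) and (A.14), we find that

$$\pi^*-E\pi(W)\le(1+\kappa_\alpha)P(W\notin\mathcal I)+CE\{(W-\alpha)^2+n^{-1/2}|W-\alpha|\}+Cn^{-1}.$$

By (A.2) and (A.7), the right-hand side is at most $C(B^{-1}+n^{-1})$, uniformly in $d$. Since $n\sim av$, this proves (4.4).

### A.6. Derivation of (4.5)

We show that no test can be nearly most powerful against two suitably separated alternatives. Given a valid limit, let $\phi$ be the conditional probability, given the record, that it excludes the value 1. Then $0\le\phi\le1$ and $E\phi\le\alpha$.

For $j=1,2$ put $d_j=\pm jtn^{-1/2}$, with the plus sign for a lower limit and the minus sign for an upper limit. The constant $t>0$ will be chosen below, and $v$ is then taken to be large.

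Let $L_j$ be the likelihood ratio at $\mu_j=1+d_j$. Let $\phi_j^*$ be the Neyman–Pearson test of size $\alpha$, with critical value $\kappa_j^*\in(0,\infty)$. Then

$$\pi^*(\mu_j)-E(\phi L_j)=E\{(\phi_j^*-\phi)(L_j-\kappa_j^*)\}+\kappa_j^*(\alpha-E\phi)\ge E\{|\phi_j^*-\phi|\,|L_j-\kappa_j^*|\}. \tag{A.15}$$

Put $e_j=\psi(d_j)/d_j=\frac12d_j+O(d_j^2)$, and define $z_j$ by $d_jz_j=\log\kappa_j^*+n\psi(d_j)$. In this notation,

$$L_j=\kappa_j^*\exp\{d_j(Q-\eta_j)\},\qquad\eta_j=z_j+e_j(N-n).$$

Thus $z_j$ is a quantile, of level $\alpha$ or $1-\alpha$, of $Q-e_j(N-n)$. By (A.1) and Lemma A.2, this variable has second moment at most $3n$ for large $v$. Hence $|z_j|\le K_1n^{1/2}$, where $K_1^2=3/\min(\alpha,1-\alpha)$ does not depend on $t$. It also follows that $\kappa_j^*\ge\exp(-2tK_1-4t^2)$.

By Lemma A.2 there is a $\delta>0$, not depending on $t$, such that

$$\sup_xP(|N-x|\le\delta n^{1/2})\le\tfrac14$$

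for large $v$. Since $|e_1-e_2|\ge\frac13tn^{-1/2}$ for large $v$, we have $|\eta_1-\eta_2|\ge\delta t/3$ with probability at least $\frac34$. Moreover, $\eta_j-z_j=O_p(1)$. Therefore the event

$$H''=H'\cap\{|\eta_1-\eta_2|\ge\delta t/3\}\cap\{\max_j|\eta_j|\le(K_1+1)n^{1/2}\},$$

which belongs to $\mathcal G$, has probability at least $\frac12$ for large $v$.

On $H''$, let $J$ be the interval of length $\delta t/9$ centred at $\frac12(\eta_1+\eta_2)$. Take $c_1$ and $C_1$ from (A.12) with $K'=K_1+1$, and now fix $t$ so that $c_1\delta t/9-C_1\ge1$. Then

$$P(H''\cap\{Q\in J\})\ge\tfrac12n^{-1/2}.$$

On this last event $Q$ lies between $\eta_1$ and $\eta_2$, at distance at least $\delta t/9$ from each. As $d_1$ and $d_2$ have the same sign, one of the $\phi_j^*$ equals 0 and the other equals 1. So $|\phi_1^*-\phi|+|\phi_2^*-\phi|=1$. On the same event,

$$|L_j-\kappa_j^*|\ge\kappa_j^*\{1-\exp(-|d_j|\delta t/9)\}\ge c_2n^{-1/2},\qquad j=1,2,$$

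where $c_2>0$ depends only on $\alpha$ and $\theta$. Adding the two inequalities (A.15) gives $2R\ge\frac12c_2n^{-1}$, and (4.5) follows.

### A.7. Proof of Proposition 4.4

Let $Y_j$ be the sum of $\theta X_i^2$ over cycle $j$, and note that $0<Y_j\le\theta\xi_j^2/\cos^2\theta$. The steps inside the region that follow cycle $T-1$ advance by at most $\xi_T$ in total. They therefore contribute at most $\theta\xi_T^2/\cos^2\theta$ to $\theta\sum_{i\le N_0}X_i^2$, and by (A.10) this is $o_p(v)$.

Since $N_0$ equals $N$ or $N-1$, Lemma A.2 and the law of large numbers show that, at unit intensity, both estimators converge in probability to

$$r=E\nu_1/EY_1>0.$$

Let $a_i\le\theta X_i^2$ be the area newly searched at step $i$ of the unstopped chain. By Section A.1 its conditional mean given the past is 1, and so $E\sum_{i\le\nu_1}a_i=E\nu_1$.

When $\theta>\pi/4$, the event $|\Theta_1|>\pi/2-\theta$ has positive probability. On it, there is an open set of directions $z\in\mathcal C$ with $z\cdot P_1<0$, and $P_1+z\in S_1$ for all sufficiently short such $z$. Consequently $\nu_1\ge2$ and $|S_1\cap S_2|>0$, so that $a_2<\theta X_2^2$. It follows that $EY_1>E\nu_1$, that is, $r<1$.

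Return now to the original scale. Since $\tilde\lambda^{1/2}w\to\infty$ in probability, the conditional distribution of $\tilde\lambda_0$ concentrates at a constant $r_0$. Here $r_0=r$ for planar resamples and $r_0=1$ under the independence model. Hence, in probability,

$$\hat a(\alpha)\to(r\lambda)^{1/4}(r_0^{1/4}-1),\qquad\hat b(\alpha)\to(r\lambda)^{1/4}(r_0-1).$$

The two statistics at (2.2) converge in probability to $\lambda^{1/4}(r^{1/4}-1)$ and $\lambda^{1/4}(r-1)$, respectively. Because $0<r<1$ and $r_0\ge r$, these limits are strictly smaller than those of $\hat a(\alpha)$ and $\hat b(\alpha)$. Both probabilities therefore converge to 1.
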